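\documentclass[final,authoryear,3p,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\e}{\epsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}

\begin{document}
\begin{frontmatter}

\title{Sharp approximation rates for smoothing probabilities
with general state space and arbitrary emissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast the smoothing probabilities of a stationary hidden Markov
model, computed from a finite window, approach their two-sided limit. The
hidden chain may have a countable state space or, more generally, a transition
kernel with an absolutely continuous component. Nothing is assumed about the
emissions, and the filter may be unstable. We prove that the mean total
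variation error decays exponentially for every choice of emissions if and only
if the hidden chain is geometrically ergodic. If the hitting time of a state has
a regularly varying tail of negative index, then this tail is the exact order
of the error for the worst emissions. As an application, we obtain a bias bound
and a central limit theorem for the optimal segmentation risk.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider a stationary Markov chain $Y=\{Y_t\}_{t\in\mathbb Z}$, the
\emph{regime}, with state space $S$ and marginal law $\pi$. It is observed
through a process $X$ with values in $\mathcal X$: conditionally on $Y$, the
$X_t$ are independent and $X_t$ has law $P_{Y_t}$. In this hidden Markov model
(HMM), $S$ and $\mathcal X$ are standard Borel spaces, and the \emph{emission
distributions} $P_y$ form an arbitrary probability kernel. We write
$X_z^n=(X_z,\ldots,X_n)$ and use the total variation norm $\|\cdot\|$, for which
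mutually singular laws are at distance 2. Put
\[
\Delta(n):=E\|P(Y_0\in\cdot|X_{-n}^n)-P(Y_0\in\cdot|X_{-\infty}^\infty)\|,
\qquad
\beta(n):=\tfrac12\|{\rm Law}(Y_0,Y_n)-\pi\otimes\pi\|.
\]
We assume throughout that $\beta(n)\to0$. For an irreducible chain on a
countable space this just means aperiodicity.

\citet[Theorem 2.1]{L} proved that if $S$ is finite and the model satisfies a
\emph{cluster assumption}, which ties the supports of the emissions to the
transition matrix, then for $z\le1\le t\le k\le n$
\begin{equation}\label{old}
\|P(Y_t\in\cdot|X_z^n)-P(Y_t\in\cdot|X_{-\infty}^\infty)\|
\le C_1\rho_o^{t-1}+C'_k\rho_o^{k-t}\quad\text{a.s.}
\end{equation}
Here $\rho_o<1$, the variable $C_1$ is finite and $\{C'_k\}$ is a finite ergodic
process. The closest later work is \citet{LS}. They keep $S$ finite, weaken the
cluster assumption to a rectangularity condition on some observation strings,
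and allow pairwise Markov models. For finite models with path-mergeable states,
\citet{T} obtains exponential bounds for the filter. On infinite spaces, filter
stability has been proved for nondegenerate observations, without a rate by
\citet{vH} and \citet{TvH}, and with rates under further conditions by
\citet{DFMP}. \citet{CvH} give criteria for stability on finite and countable
spaces, without a rate.

These results concern models that forget their initial state, and with arbitrary
emissions this property can fail \citep{Ka}. For example, let $U_t$ be
independent fair bits, $Y_t=(U_{t-1},U_t)$ and $X_t=U_{t-1}+U_t \bmod 2$. Then
$U_0$ is independent of $X$, but it is determined by $X$ and any $U_{-n}$. Our
aim is to find the rate of approximation on infinite state spaces without relying
on such forgetting.

Call the regime \emph{nonsingular} if ${\rm Law}(Y_0,Y_1)$ is not singular with
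respect to $\pi\otimes\pi$. This includes all countable chains, all chains with a
transition density, and all chains with a one-step minorization on a set of
positive measure. For a nonsingular regime, Theorems \ref{main} and
\ref{converse} show that
\[
\Delta(n)\text{ decays exponentially for all emissions}
\quad\Longleftrightarrow\quad Y\text{ is geometrically ergodic.}
\]
In that case (\ref{old}) holds for all emissions, and $C_1$, $C'_k$ can be given
finite moments of any prescribed order. The theorems also cover slowly mixing
regimes: $\beta(n)=O(n^{-\gamma})$ implies $\Delta(n)=O(n^{-\gamma})$. If a state
$o$ has positive probability and
\begin{equation}\label{u}
u(n):=P(Y_1\ne o,\ldots,Y_n\ne o)
\end{equation}
is regularly varying with negative index, then $\Delta(n)=O(u(n))$ for all
emissions, and a binary emission attains this order. An example shows that
nonsingularity cannot simply be dropped. Our constants depend on the emissions
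and are not explicit.

The idea of the proof is as follows. Given the observations, the hidden paths fall
into a finite number $d$ of equally likely classes. Two paths need never meet, but
among $d+1$ paths some two meet quickly, and a determinant turns this into a bound
in total variation. The classes and the markers below are probabilistic analogues
of the transition classes and transition blocks that \citet{AQ} introduced for
shifts of finite type. The use of conditionally independent copies follows
\citet{PQS}. The cancellation in the determinant is that of \citet{KM}, and
exterior products serve a related purpose in \citet{BFPP}.

The bound (\ref{old}) was originally used to prove that the risk of the optimal
segmentation converges. In Section \ref{risks} we show that this risk has bias
$O(1/n)$ and satisfies a central limit theorem.

\section{Approximation of the smoothing probabilities}

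\subsection{Preliminaries}

Let $Z_t=(X_t,Y_t)$. This is a stationary Markov chain with the same coefficients
$\beta(n)$, $n\ge1$, as $Y$. In particular, it is mixing. Write
$\pi_t[z,n]:=P(Y_t\in\cdot|X_z^n)$. If $\nu_1,\nu_2,\nu_3$ are conditional laws
of one variable given three increasing $\sigma$-fields, then by Jensen's
inequality and the triangle inequality
\begin{equation}\label{jensen}
E\|\nu_1-\nu_2\|\le E\|\nu_1-\nu_3\|,\qquad
E\|\nu_2-\nu_3\|\le 2E\|\nu_1-\nu_3\|.
\end{equation}

It is enough to bound the one-sided errors
\[
\Delta^-(n):=E\|\pi_0[-n,0]-\pi_0[-\infty,0]\|,\qquad
\Delta^+(n):=E\|\pi_0[0,n]-\pi_0[0,\infty]\|.
\]
Indeed, the conditional laws of $(Y_0,X_1^n)$ given $X_{-\infty}^0$ and given
$X_{-n}^0$ are obtained from $\pi_0[-\infty,0]$ and $\pi_0[-n,0]$ by the same
kernel, so their distance is $\|\pi_0[-n,0]-\pi_0[-\infty,0]\|$. For two joint
laws $\lambda=m\otimes k$ and $\lambda'=m'\otimes k'$, written as marginal times
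kernel,
\[
\int\|k-k'\|\,dm\le\|\lambda-\lambda'\|+\|m-m'\|\le2\|\lambda-\lambda'\|.
\]
Disintegrating with respect to $X_1^n$ gives
$E\|\pi_0[-n,n]-\pi_0[-\infty,n]\|\le2\Delta^-(n)$. The same argument for
$(Y_0,X_{-\infty}^{-1})$ gives
$E\|\pi_0[-\infty,n]-\pi_0[-\infty,\infty]\|\le2\Delta^+(n)$. Hence
\begin{equation}\label{onesided}
\Delta(n)\le2\Delta^-(n)+2\Delta^+(n).
\end{equation}

We use two known facts about stationary chains with $\beta(n)\to0$, restricted if
necessary to an absorbing set of full measure. First, such a chain is
geometrically ergodic if and only if $\beta(n)$ decays exponentially
\citep{NT,Br}. Second, in that case there is $c>0$ such that, whenever changing
the $i$-th argument of a function $f$ changes its value by at most $L_i$,
\begin{equation}\label{conc}
P\big(|f(Z_0^n)-Ef(Z_0^n)|>x\big)\le2\exp\Big(-cx^2\big/\sum_iL_i^2\Big)
\end{equation}
\citep[Theorem 2]{DG}.

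For slowly mixing chains we use the following condition on a constant $K\ge1$ and
a sequence $b$:
\begin{equation}\label{dec}
P(G\cap G')\le KP(G)P(G')+b(n)\quad\text{for all }n\ge1,\
G\in\sigma(Z_{-\infty}^0),\ G'\in\sigma(Z_{n+1}^\infty).
\end{equation}
It holds with $K=1$ if $b\ge\beta$. If $\pi(\{o\})>0$, it also holds with
$K=1/\pi(\{o\})$ and $b=u$ from (\ref{u}). To see this, decompose according to the
first visit $t\in[1,n]$ to $o$ and use $P(G'|Y_t=o)\le P(G')/\pi(\{o\})$.

\subsection{Nonsingularity assumption}

\noindent{\bf Assumption B:} For some $m\ge1$, the law of $(X_0^m,Y_0,Y_m)$ is
not singular with respect to some probability measure of the form
$Q(dx,dy,dy')=\kappa(dx)\mu_x(dy)\nu_x(dy')$.

\medskip
A nonsingular regime satisfies {\bf B} with every emission kernel. Take $m=1$ and
let $Q$ correspond to independent $Z_0,Z_1$ with their stationary laws. The two
measures then arise from ${\rm Law}(Y_0,Y_1)$ and $\pi\otimes\pi$ by attaching the
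same kernel. If $\pi$ has an atom $o$, one can also obtain $Q$ by conditioning on
$Y_0=o$. Finally, {\bf B} holds for any regime if all $P_y$ are equivalent to one
law $\mu$: take $\beta(m)<1$ and $Q=\mu^{m+1}\otimes\pi\otimes\pi$.

Until the end of Section \ref{upper} we assume {\bf B}. The first step is a
conditional version of the construction of small sets by \citet{JJ}.

\begin{proposition}\label{split}
There are $M\ge1$ and a function $\sigma=\sigma(X_0^M,Y_0,Y_M)\in[0,1]$ with
$E\sigma>0$ such that, under the probability $\sigma\,dP/E\sigma$, the variables
$Y_0$ and $Y_M$ are conditionally independent given $X_0^M$.
\end{proposition}

\begin{proof}
Let $f(x,\cdot,y')$ be the density of the absolutely continuous part of
$P(Y_0\in\cdot|X_0^m=x,Y_m=y')$ with respect to $\mu_x$. Let $f'(x,y,\cdot)$ be
that of $P(Y_m\in\cdot|X_0^m=x,Y_0=y)$ with respect to $\nu_x$. On standard Borel
spaces these decompositions can be chosen jointly measurable. Denote the masses
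of the two parts by $\bar f(x,y')$ and $\bar f'(x,y)$. If either mass vanished
a.s., the law in {\bf B} would be singular with respect to $Q$. So by mixing there
is $k\ge m$ such that, with $M=k+m$,
\begin{equation}\label{mass}
E\big[\bar f(X_0^m,Y_m)\,\bar f'(X_k^M,Y_k)\big]>0.
\end{equation}
Given $(X_0^M,Y_m,Y_k)$, the variables $Y_0$ and $Y_M$ are independent, with laws
$P(Y_0\in\cdot|X_0^m,Y_m)$ and $P(Y_M\in\cdot|X_k^M,Y_k)$. Now write $x=x_0^M$,
and let $\omega_x$ be the law of $(Y_m,Y_k)$ given $X_0^M=x$. The law of
$(X_0^M,Y_0,Y_M)$ dominates $\phi\,dQ'$, where
\[
Q'(dx,dy,dy')=P(X_0^M\in dx)\,\mu_{x_0^m}(dy)\,\nu_{x_k^M}(dy'),\qquad
\phi(x,y,y')=\int f(x_0^m,y,w_1)f'(x_k^M,w_2,y')\,\omega_x(dw).
\]
By (\ref{mass}), $Q'(\phi>0)>0$.

For an integer $r$, put $A=\{w:f(x_0^m,y,w_1)>1/r\}$ and
$A'=\{w:f'(x_k^M,w_2,y')>1/r\}$. If $\phi(x,y,y')>0$, then
$\omega_x(A\cap A')>4/r$ for large $r$. Approximating $A\cap A'$ by a member $C$
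of a fixed countable generating algebra of $S^2$, we get
\begin{equation}\label{rect}
\omega_x(C)>3/r,\qquad\omega_x(C\setminus A)<1/r,\qquad
\omega_x(C\setminus A')<1/r.
\end{equation}
There are countably many pairs $(r,C)$, so for one of them (\ref{rect}) holds on a
set of positive $Q'$-measure. The indicator of this set has the form
$g(x,y)g'(x,y')$. On this set $\omega_x(A\cap A')>1/r$, so $\phi\ge r^{-3}$. Take
for $\sigma$ the density of $r^{-3}gg'\,dQ'$ with respect to the law of
$(X_0^M,Y_0,Y_M)$.
\end{proof}

We now split the chain in the manner of \citet{N}. Given $Z$, let $\eta_t$ be
independent Bernoulli variables with means
$\sigma(X_{(t-1)M}^{tM},Y_{(t-1)M},Y_{tM})$, and put
\[
V_t:=(Z_{(t-1)M}^{tM},\eta_t),\qquad W_t:=X_{(t-1)M}^{tM},\qquad
\cR:=\{t:\eta_t=1\}.
\]
Then $V$ is a stationary mixing Markov chain with observed part $W$, and $\cR$ is
a.s.\ unbounded in both directions. The past and the future of $V$ depend on $V_t$
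only through $Z_{(t-1)M}$ and $Z_{tM}$, respectively. So Proposition \ref{split}
gives the regeneration property
\begin{equation}\label{reg}
V_{-\infty}^{t-1}\text{ and }V_{t+1}^\infty
\text{ are independent given }W_t\text{ and }\eta_t=1.
\end{equation}
This independence persists under further conditioning on variables of the past
and, separately, on variables of the future.

\subsection{Classes of hidden paths}

For $v\le\infty$ let
$p_v(t_1,\ldots,t_k):=P(\eta_{t_1}=\cdots=\eta_{t_k}=1|W_{-\infty}^v)$. For $s<t$
let $\theta(s,t):=p_t(s,t)/p_t(t)$, with $0/0=0$. By (\ref{reg}), a.s.\ for
$r<s<t\le v$,
\begin{equation}\label{product}
p_v(s,t)=\theta(s,t)p_v(t),\qquad
p_v(r,s,t)=\theta(r,s)\theta(s,t)p_v(t).
\end{equation}
Write $s\prec t$ if $s<t$ and $\theta(s,t)>0$. Whether this holds depends only on
$W_{-\infty}^t$. By (\ref{product}) with $v=t$, the relation is transitive. Almost
surely, $s\prec t$ for all $s<t$ in $\cR$. Define the random sets
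\[
\Lambda:=\{t\in\mathbb Z:s\prec t\prec s'\text{ for some }s,s'\in\cR\},\qquad
J:=\{t\le0:s\prec t\text{ for some }s\in\cR\}.
\]
They contain $\cR$ and $\cR\cap(-\infty,0]$, respectively. By transitivity, $J$
does not change if $\cR$ is replaced by a subset unbounded below, and $\Lambda$
does not change if that subset is also unbounded above.

\begin{lemma}\label{classes}
There is an integer $d\ge1$ such that, given $W$, each of $\Lambda$ and $J$ is
uniformly distributed over $d$ values. Moreover, $J$ is a.s.\ a function of
$(W_{-\infty}^0,V_0)$.
\end{lemma}

\begin{proof}
Let $V,V'$ be conditionally independent copies given $W$. The pair is stationary.
By Poincar\'e's recurrence theorem, $\cR\cap\cR'$ is a.s.\ either empty or
unbounded in both directions. In the second case $(\Lambda,J)=(\Lambda',J')$. So
if $p_\infty(t)>0$, two independent draws from $P(\cdot|W,\eta_t=1)$ give the same
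$(\Lambda,J)$. Hence, on $\{\eta_t=1\}$, this pair equals a function
$(\Lambda_t,J_t)$ of $W$.

The events $\{\eta_t=1\}$ cover almost all of the space, so the law of $\Lambda$
given $W$ is discrete. The mass it gives to the realized value of $\Lambda$ is a
positive shift-invariant random variable, hence a constant. Thus all atoms have
the same mass, which must be $1/d$ for an integer $d$.

Suppose that $\Lambda=\Lambda'$ or $J=J'$, and pick $t\in\cR'$ with $t\le0$. Then
$t\in\Lambda\cup J$, so $s\prec t$ for some $s\in\cR$. Since $p_\infty(t)>0$,
(\ref{product}) gives $p_\infty(s,t)>0$, and therefore
\[
(\Lambda,J)=(\Lambda_s,J_s)=(\Lambda_t,J_t)=(\Lambda',J').
\]
So, given $W$, the values of $J$ are in bijection with those of $\Lambda$.

Finally, $J$ is a function of $V_{-\infty}^0$. It also equals $J_t$ for the first
positive $t\in\cR$, so it is a function of $(W_{-\infty}^0,V_1^\infty)$. Given
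$(W_{-\infty}^0,V_0)$, the Markov property makes $J$ independent of itself, and
hence constant.
\end{proof}

Let $I\subset(-\infty,0]$ be an interval of integers. An \emph{$I$-family}
consists of a $\sigma$-field $\cA$ and $d+1$ processes $V^{(0)},\ldots,V^{(d)}$,
each distributed as $V_{-\infty}^0$, such that
\begin{itemize}
\item their observed parts $W^{(i)}$ are $\cA$-measurable and coincide on $I$;
\item given $\cA$, they are independent, with laws
$P(V_{-\infty}^0\in\cdot|W_{-\infty}^0=W^{(i)})$.
\end{itemize}
Two of the processes \emph{meet} at $t$ if both have $\eta_t=1$. Let $\psi(n)$ be
the supremum, over intervals $I$ of $n$ integers and over $I$-families, of the
probability that there is no meeting in $I$.

\begin{lemma}\label{meet}
Let $\alpha=1/(2d+2)$. For every $\e>0$ there are $N\ge1$, $\delta\in(0,1)$ and an
indicator function $\chi$ with the following property. Put $L=(2N+1)M$,
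$\chi_j=\chi(Z_{(j-1)L}^{jL})$ and $F_k=k^{-1}\sum_{j=1}^k\chi_j$. Then
$E\chi_1\le\e$, and for $k=\lfloor n/(2N+1)\rfloor\ge1$
\begin{equation}\label{psi}
\psi(n)\le(1-\delta^2)^{k/2}+(d+1)P(F_k\ge\alpha).
\end{equation}
In particular, $\psi(n)\to0$.
\end{lemma}

\begin{proof}
Let $T$ be the set formed by taking the least nonnegative element of each of the
$d$ possible values of $\Lambda$. It is a function of $W$, has at most $d$
elements and intersects $\Lambda$. Let $T_N$, the set of \emph{markers}, be a most
likely value of $T$ given $W_{-N}^N$, intersected with $(-N,N)$. Since $T$ takes
countably many values, L\'evy's theorem gives $T_N=T$ for all large $N$, a.s.

Let $\mathcal G_N$ be generated by $W$ and the $V_t$ with $|t|\ge N$. For $|t|<N$
put
\[
q_N(t):=P(\eta_t=1|\mathcal G_N)=P(\eta_t=1|V_{-N},W_{-N}^N,V_N).
\]
If $-N<s<t<s'<N$, then (\ref{reg}), applied at $s$ and at $s'$, gives
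\[
q_N(t)\ge P(\eta_s=\eta_t=\eta_{s'}=1|\mathcal G_N)
=P(\eta_s=\eta_{s'}=1|\mathcal G_N)\,\frac{p_\infty(s,t,s')}{p_\infty(s,s')}.
\]
On the event $\{s,s'\in\cR,\ s\prec t\prec s'\}$ both factors are a.s.\ positive,
the second by (\ref{product}). So a.s., each $t\in\Lambda$ has $q_N(t)>0$ for all
large $N$. We can therefore choose $N$, and then $\delta$, so that the event
\[
\{q_N(t)<\delta\text{ for all }t\in T_N\}
\]
has probability at most $\e$. On this event we call the block $[-N,N]$
\emph{bad}. The probabilities $q_N(t)$ do not involve the auxiliary variables
$\eta_{\pm N}$, so the indicator $\chi$ of this event is a function of
$Z_{-(N+1)M}^{NM}$.

Take an $I$-family and $k$ consecutive disjoint translates of $[-N,N]$ in $I$.
Condition on $\cA$ and on the values of all $d+1$ processes at the endpoints of
these blocks. This determines which blocks are bad. The interiors are then
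independent, across blocks and across processes. In each block all processes have
the same markers, because they have the same observations there. If a block is bad
for none of the $d+1$ processes, two of them satisfy $q_N\ge\delta$ at the same
marker. They meet there with conditional probability at least $\delta^2$. Outside
an event of probability at most $(d+1)P(F_k\ge\alpha)$, each process has fewer
than $\alpha k$ bad blocks, and then at least $k/2$ blocks are bad for none. This
proves (\ref{psi}). Taking $\e<\alpha$ and using the ergodic theorem gives
$\psi(n)\to0$.
\end{proof}

\begin{corollary}\label{past}
Given $W_{-\infty}^0$ alone, $J$ is uniformly distributed over $d$ values.
\end{corollary}

\begin{proof}
Take $d+1$ conditionally independent copies of $V_{-\infty}^0$ given
$W_{-\infty}^0$. They form an $I$-family for every $I$. As $\psi(n)\to0$, a.s.\
some two of them meet at a set of times unbounded below, and so have the same $J$.
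Hence the law of $J$ given $W_{-\infty}^0$ is carried by at most $d$ points. It is
an average of laws of $J$ given $W$, so by Lemma \ref{classes} no point has mass
above $1/d$.
\end{proof}

\subsection{Upper bounds}\label{upper}

Enumerate the $d$ values in Corollary \ref{past} measurably, and let
$\iota\in\{1,\ldots,d\}$, the \emph{class} of the path, be the index of $J$. For
every $t\le0$, the class is a function of $(W_{-\infty}^0,V_{-\infty}^{t-1})$. By
Lemma \ref{classes}, there is also a partition $A_1,\ldots,A_d$ of the state space
of $V_0$, depending measurably on $W_{-\infty}^0$, such that
$\{\iota=i\}=\{V_0\in A_i\}$ a.s. Thus
\[
\Pi:=P(V_0\in\cdot|W_{-\infty}^0)=\frac1d\sum_{i=1}^d\Gamma_i,\qquad
\Gamma_i:=P(V_0\in\cdot|W_{-\infty}^0,\iota=i),\qquad\Gamma_i(A_i)=1.
\]

\begin{lemma}\label{det}
For every $n\ge1$, \ $E\|P(V_0\in\cdot|W_{-n}^0)-\Pi\|\le4d^d\psi(n)$.
\end{lemma}

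\begin{proof}
In this proof all processes are indexed by $t\le0$. Let $W'$ be a conditionally
independent copy of $W$ given $W_{-n}^0$, and let $\Pi',\Gamma'_j,A'_j$ be the
corresponding objects. Since $P(V_0\in\cdot|W_{-n}^0)=E[\Pi'|W]$, it suffices to
bound $E\|\Pi'-\Pi\|$.

Let $\cA$ be generated by $W,W'$. Form a $[-n,-1]$-family with $W^{(0)}=W'$ and
$W^{(1)}=\cdots=W^{(d)}=W$, and let $H$ be the event of no meeting in $[-n,-1]$.
For $1\le j\le d$ put
\[
E_j:=\{\iota^{(0)}=j,\ \iota^{(1)}=1,\ldots,\iota^{(d)}=d\},\qquad
e_j:=P(H|\cA,E_j).
\]
The $E_j$ are disjoint and $P(E_j|\cA)=d^{-d-1}$, so
\begin{equation}\label{ej}
E\sum_je_j\le d^{d+1}\psi(n).
\end{equation}

Fix a measurable set $A_0$ and consider
\[
\Phi:=\det\big({\bf1}_{A_i}(V_0^{(l)})\big)_{i,l=0}^d.
\]
On $E_j$ the submatrix with $i,l\ge1$ is the identity, so
\[
\Phi={\bf1}_{A_0}(V_0^{(0)})-\sum_{i=1}^d
{\bf1}_{A_i}(V_0^{(0)}){\bf1}_{A_0}(V_0^{(i)})\in[-1,1].
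\]
With $c_{ji}:=\Gamma'_j(A_i)$, it follows that
$E[\Phi|\cA,E_j]=\Gamma'_j(A_0)-\sum_{i=1}^dc_{ji}\Gamma_i(A_0)$.

Split $E_j\cap H^c$ according to the first meeting time $t\in[-n,-1]$ and the
lexicographically first pair $l<l'$ that meets at $t$. Each piece belongs to the
$\sigma$-field generated by $\cA$, by all processes before time $t$, and by all
$\eta_t^{(i)}$. Given this $\sigma$-field, the $V_0^{(i)}$ are independent. On the
piece in question, (\ref{reg}) shows that $V_0^{(l)}$ and $V_0^{(l')}$ have the
same law $P(V_0\in\cdot|\eta_t=1,W_t^0)$. Exchanging them changes the sign of
$\Phi$, so the piece contributes zero to the conditional mean of $\Phi$. Therefore
\begin{equation}\label{mix}
\Big|\Gamma'_j(A_0)-\sum_{i=1}^dc_{ji}\Gamma_i(A_0)\Big|\le e_j.
\end{equation}
Almost surely this holds for all $A_0$ in a countable generating algebra, and
hence for all measurable $A_0$.

It remains to compare $c_i:=\sum_jc_{ji}$ with 1. Since $c_{ji}\le1$ and the
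$A'_j$ are disjoint, (\ref{mix}) with $A_0=A'_j$ gives
\[
\sum_i\min(c_i,1)\ge\sum_i\sum_jc_{ji}\Gamma_i(A'_j)\ge d-\sum_je_j.
\]
As $\sum_ic_i=d$, this implies $\sum_i|c_i-1|\le2\sum_je_j$. Consequently
\[
\|\Pi'-\Pi\|\le\frac1d\sum_j\Big\|\Gamma'_j-\sum_ic_{ji}\Gamma_i\Big\|
+\frac1d\sum_i|c_i-1|\le\frac4d\sum_je_j,
\]
and (\ref{ej}) finishes the proof.
\end{proof}

\begin{lemma}\label{rates}
If $\beta(n)$ decays exponentially, so does $\psi(n)$. If (\ref{dec}) holds with
$b$ regularly varying of index $-\gamma<0$, then $\psi(n)=O(b(n))$.
\end{lemma}

\begin{proof}
By (\ref{psi}), we need to bound $P(F_k\ge\alpha)$ for one choice of $\e$. In the
first case take $\e=\alpha/2$. Each $Z_i$ affects at most two of the $\chi_j$, so
(\ref{conc}) applied to $kF_k$ gives an exponential bound.

In the second case choose $\e$ with $(K\e)^{\alpha/8}\le1/4$. Suppose that $r$
events have probability at most $a\le1/K$ each, and depend on successive time
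intervals with at least $\ell$ time points between neighbours. Iterating
(\ref{dec}) and summing over subsets gives, for $p>0$,
\begin{equation}\label{many}
P(\text{at least $p$ of the events occur})\le2^r\big((Ka)^p+rb(\ell)\big).
\end{equation}
We apply this twice, for large $k$, each time with $\ell=\lfloor k/r\rfloor$.

First let $r=\lceil(\gamma/2)\log_2k\rceil$. Divide the indices $1,\ldots,r\ell$
into the $\ell$ progressions $\{i,i+\ell,\ldots,i+(r-1)\ell\}$. Call a progression
heavy if it contains at least $\alpha r/8$ indices with $\chi_j=1$. Fewer than
$r\le\alpha k/8$ indices are left over, so $F_k\ge\alpha/2$ forces a fraction at
least $\alpha/4$ of the progressions to be heavy. Since $L\ge3$, the gaps within a
progression are long enough for (\ref{many}). By Markov's inequality,
\begin{equation}\label{rough}
P(F_k\ge\alpha/2)\le\frac4\alpha\big(2^{-r}+2^rrb(\ell)\big)=O(k^{-\gamma/3}).
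\end{equation}

Next fix $r=32/\alpha$, and divide $1,\ldots,r\ell$ into $r$ runs of $\ell$
consecutive indices. Call a run heavy if its mean of the $\chi_j$ is at least
$\alpha/2$. By (\ref{rough}), this has probability $O(k^{-\gamma/3})$. If
$F_k\ge\alpha$, then at least $\alpha r/4=8$ runs are heavy, so there are four
heavy runs among the odd-numbered or among the even-numbered ones. Applying
(\ref{many}) to these two collections gives
\[
P(F_k\ge\alpha)=O\big(k^{-4\gamma/3}+b(\ell)\big)=O(b(k)).\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Assume {\bf B}. In particular, the regime may be any nonsingular chain with
$\beta(n)\to0$, and the emissions may then be arbitrary.
\begin{enumerate}
\item[(i)] If $Y$ is geometrically ergodic, then $\Delta(n)\le c\rho^n$ for some
$c<\infty$ and $\rho\in(0,1)$. Moreover, for every $p\in[1,\infty)$ there are
$\rho_o\in(0,1)$ and stationary ergodic processes $\{C_s\}$, $\{C'_k\}$ in $L_p$,
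which are functions of $X$, such that a.s., for all $z\le s\le t\le k\le n$,
\begin{equation}\label{new}
\|P(Y_t\in\cdot|X_z^n)-P(Y_t\in\cdot|X_{-\infty}^\infty)\|
\le C_s\rho_o^{t-s}+C'_k\rho_o^{k-t}.
\end{equation}
\item[(ii)] If $b$ is regularly varying with negative index and $\beta\le b$, or
more generally (\ref{dec}) holds, then $\Delta(n)=O(b(n))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The variable $Y_0$ is a function of $V_0$, and $W_{-n}^0$ carries the same
information as $X_{-(n+1)M}^0$. By Lemma \ref{det} and (\ref{jensen}),
\[
\Delta^-(n)\le8d^d\psi(\lfloor n/M\rfloor-1),\qquad n\ge2M.
\]
Lemma \ref{rates} now gives the stated rates for $\Delta^-$. Assumption {\bf B},
the coefficients $\beta(n)$ and condition (\ref{dec}) are invariant under time
reversal, so the same rates hold for $\Delta^+$. By (\ref{onesided}) they hold for
$\Delta$.

It remains to prove (\ref{new}). For fixed $j$, the sequence
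$\|\pi_0[-j,n]-\pi_0[-j,j]\|$, $n\ge j$, is a submartingale bounded by 2. By
(\ref{jensen}) its mean is at most $\Delta(j)$. By Doob's $L_2$ inequality, its
supremum has mean at most $2\sqrt{2\Delta(j)}$. The same is true when the window
grows to the left. Hence
\[
E\sup_{\min(-z,n)=j}\|\pi_0[z,n]-\pi_0[-\infty,\infty]\|\le5\sqrt{2\Delta(j)}.
\]
Let $D_{t,j}$ be the supremum of $\|\pi_t[z,n]-\pi_t[-\infty,\infty]\|$ over
$z\le t-j$ and $n\ge t+j$. Summing the last bound gives
$ED_{t,j}=O(\rho^{j/2})$. Since $D_{t,j}\le2$, also $ED_{t,j}^p=O(\rho^{j/2})$.
Choose $\rho_o\in(\rho^{1/(2p)},1)$ and put
\[
C_s:=\sum_{j\ge0}\rho_o^{-j}D_{s+j,j},\qquad
C'_k:=\sum_{j\ge0}\rho_o^{-j}D_{k-j,j}.
\]
These series converge in $L_p$ and define stationary functions of the ergodic
process $X$. The left side of (\ref{new}) is at most $D_{t,t-s}+D_{t,k-t}$, which
is at most the right side.
\end{proof}

The proof uses only that $Z$ is a stationary Markov chain. So Theorem \ref{main}
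also holds for pairwise Markov models, with the mixing hypotheses placed on $Z$.
Assumption {\bf B} is then automatic for countable $S$. In that wider class the
theorem does not contain the almost sure bound of \citet{LS}, which requires
rectangularity but no mixing rate.

\subsection{Lower bounds}

Assumption {\bf B} cannot be omitted. Let $U_t$ be independent and uniform on
$\mathbb R/\mathbb Z$, and put
\[
Y_t=(U_{t-1},U_t),\qquad X_t=\big(U_t-U_{t-1},\ {\bf1}_{[0,1/2)}(U_t)\big).
\]
Then $\beta(2)=0$. Given $X_{-n}^n$, the law of $U_0$ has a density. The whole of
$X$ determines $U_0$, because the observed differences $U_t-U_0$ are dense in the
circle. Hence $\Delta(n)=2$ for all $n$.

We now show that the mixing hypotheses are sharp as well.

\begin{lemma}\label{lower}
Consider an HMM with $\mathcal X=\{0,1\}$, and suppose that
$v(n):=P(X_0=\cdots=X_n=0)$ is positive for all $n$. Then for $k\ge2$ and $j\ge1$
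\[
\big|v(k+2j)-v(k+j)^2/v(k)\big|\le\Delta(\lfloor k/2\rfloor).
\]
\end{lemma}

\begin{proof}
Let $a=\lfloor k/2\rfloor$, $n=k-a$ and $G_i=\{X_{-i}=\cdots=X_n=0\}$. With
$0/0=0$, put
\[
h(y):=\frac{P(X_1=\cdots=X_{n+j}=0|Y_0=y)}{P(X_1=\cdots=X_n=0|Y_0=y)}\in[0,1].
\]
By the Markov property, $E[h(Y_0)|G_i]=v(i+n+j)/v(i+n)$ for $i\ge0$. So the
quantity to be bounded equals
\[
P(G_{a+j})\,\big|E[h(Y_0)|G_{a+j}]-E[h(Y_0)|G_a]\big|
\le\tfrac12E\|\pi_0[-a-j,n]-\pi_0[-a,n]\|.
\]
By the two inequalities in (\ref{jensen}), this is at most $\Delta(a)$.
\end{proof}

\begin{theorem}\label{converse}
Let $Y$ be a stationary Markov chain with $\beta(n)\to0$.
\begin{enumerate}
\item[(i)] If $\Delta(n)$ decays exponentially for every binary emission kernel,
then $Y$ is geometrically ergodic.
\item[(ii)] Suppose that $\pi(\{o\})>0$ and that $u$ in (\ref{u}) is regularly
varying of index $-\gamma<0$. Then $\Delta(n)=O(u(n))$ for every emission kernel,
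while for $X_t={\bf1}_{\{o\}}(Y_t)$
\[
\liminf_n\Delta(n)/u(n)\ge4^{-\gamma}-(9/2)^{-\gamma}>0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) After discarding a null set, $Y$ is an aperiodic positive Harris chain. It has
a small set: there are $C$ with $\pi(C)>0$, $m\ge1$, $\delta>0$ and a law $\nu$
such that $P(Y_m\in\cdot|Y_0=y)\ge\delta\nu$ for $y\in C$
\citep[Theorem 5.2.2]{MT}. Take $P(X_t=1|Y_t)=\frac12{\bf1}_C(Y_t)$. Then
$v(n)=E2^{-N_n}$, where $N_n$ counts the visits to $C$ in $[0,n]$. In particular,
$v(n)\to0$.

We claim that $v$ decays exponentially. Put $r_k=v(k+1)/v(k)\in(0,1]$. By Lemma
\ref{lower} with $j=1$, there are $c<\infty$ and $\rho<1$ such that
\begin{equation}\label{ratio}
|r_{k+1}-r_k|\le c\rho^k/v(k+1).
\end{equation}
Suppose that $\limsup_kv(k)^{1/k}=1$, and fix $\rho<\lambda<\lambda'<1$. The
sequence $v(k)/(\lambda')^k$ is unbounded. Its record times give arbitrarily large
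$k$ with $v(k+1)\ge(\lambda')^{k+1}$ and $r_k\ge\lambda'$. Take one for which
\[
\sum_{i\ge k}c\rho^i\lambda^{-i-1}\le\lambda'-\lambda.
\]
Induction using (\ref{ratio}) shows that $r_i\ge\lambda$ and
$v(i+1)\ge\lambda^{i+1}$ for all $i\ge k$. By (\ref{ratio}) again, $r_i$ converges
exponentially fast. Its limit is 1, because $\limsup_kv(k)^{1/k}=1$. Thus
$\sum_i(1-r_i)<\infty$, which contradicts $v(n)\to0$. This proves the claim.

It follows that $P(N_n\le\e n)\le2^{\e n}v(n)$ decays exponentially for small
$\e>0$. Since $C$ is small and the chain started from $\nu$ converges to $\pi$,
there are $k_0$ and $\delta'>0$ with $P(Y_k\in C|Y_0=y)\ge\delta'$ for all $y\in C$
and $k\ge k_0$. So each visit to $C$ is followed within $k_0+m$ steps, with
conditional probability at least $\delta'$, by a visit at a multiple of $m$. Apply
this to successive visits spaced at least $k_0+m$ apart, and compare with a
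binomial variable. For some $\e'>0$, the skeleton $\{Y_{mi}\}$ then makes at least
$\e'n$ visits to $C$ in its first $n$ steps, outside an event of exponentially
small probability.

For the skeleton, $C$ is a one-step small set, and each visit to it enters the
atom of the split chain with conditional probability $\delta$. Hence the hitting
time of this atom has an exponential tail under the stationary law. This implies
geometric ergodicity of the skeleton, and so of $Y$
\citep[see][Remark 4]{DG}.

(ii) The upper bound is Theorem \ref{main}(ii), since {\bf B} holds and
(\ref{dec}) holds with $b=u$. For the lower bound, note that $v(n)=u(n+1)$, and
apply Lemma \ref{lower} with $k=2n$ and $j=n$.
\end{proof}

\section{Convergence of risks}\label{risks}

Let $l:S\times\mathcal D\to[0,A]$ be a bounded measurable loss, where
$\mathcal D$ is a countable set of decisions. For countable $S$, the choice
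$\mathcal D=S$ and $l(y,s)={\bf1}_{\{y\ne s\}}$ gives pointwise maximum a
posteriori segmentation. The optimal risk and its two-sided counterparts are
\[
R(X_1^n):=\frac1n\sum_{t=1}^n\inf_{s\in\mathcal D}E[l(Y_t,s)|X_1^n],\qquad
R_t:=\inf_{s\in\mathcal D}E[l(Y_t,s)|X_{-\infty}^\infty],\qquad R:=ER_0.
\]

\begin{theorem}
Assume {\bf B} and $\beta(n)=O(n^{-\gamma})$ for some $\gamma>1$. Then
$ER(X_1^n)-R=O(1/n)$, and $\sqrt n\,(R(X_1^n)-R)$ converges in distribution to a
centred, possibly degenerate, normal law with variance
$\sum_{t\in\mathbb Z}{\rm Cov}(R_0,R_t)$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, $\sum_j\Delta(j)<\infty$. The map
$\nu\mapsto\inf_s\int l(y,s)\nu(dy)$ is $A$-Lipschitz in total variation. So by
(\ref{jensen}),
\begin{equation}\label{remainder}
E\Big|nR(X_1^n)-\sum_{t=1}^nR_t\Big|
\le2A\sum_{t=1}^n\Delta\big(\min(t-1,n-t)\big)\le4A\sum_{j\ge0}\Delta(j).
\end{equation}
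This proves the first claim. The Lipschitz property also gives
$E|R_0-E[R_0|X_{-j}^j]|\le2A\Delta(j)$. By \citet[Theorem 18.6.3]{IL}, a bounded
function of a stationary sequence satisfies the central limit theorem, with the
stated variance, if these approximation errors and the strong mixing coefficients
are both summable. The strong mixing coefficients of $X$ are at most $\beta(n)$.
So the theorem applies to $\{R_t\}$, and (\ref{remainder}) transfers it to
$R(X_1^n)$.
\end{proof}

\end{document}
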